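\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Chordal}{\textup{\textsc{Chordal}}}
\newcommand{\Bayes}{\textup{\textsc{Bayes}}}

\title{StackSweep: A Fast Algorithm for Learning Chordal and Bounded-Treewidth Networks, with Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graphical model admits efficient exact inference when its graph has small treewidth. Structure learning under this restriction asks for the chordal Markov network, or the Bayesian network, with the highest score among those of treewidth at most $w$. For $n$ variables and real-valued scores, the best known algorithms are dynamic programs. They take $3^n$ steps, up to a polynomial factor, for each fixed $w\ge2$, and $O(4^n)$ steps for chordal networks of unrestricted width. In contrast, an unconstrained Bayesian network can be learned in about $2^n$ steps. We propose an exact algorithm that takes $2^nn^{O(w\log n)}$ steps for both problems, and $2^{n+o(n)}$ steps for chordal networks of any width $w=o(n)$. We also prove matching lower bounds for dynamic programs built from maximization and addition. The smallest such program for chordal networks has size $2^{n+\Theta(w\log^2(2n/w))}$ for all $2\le w<n$, and it has size $4^n$, up to a polynomial factor, once $w\ge n/4$.
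\end{abstract}

\section{Introduction}

Markov networks and Bayesian networks describe a joint distribution by a graph on its variables. The cost of exact inference in either model grows exponentially with the treewidth of the graph. It is therefore natural to search for the graph that fits the data best among those of treewidth at most $w$. For Markov networks one searches among chordal graphs, since their likelihood decomposes into local terms. The case $w=1$ is solvable in polynomial time \citep{chow1968}. For each fixed $w\ge2$, the problem is NP-hard for Markov networks \citep{srebro2003} and for Bayesian networks \citep{korhonen2013}.

Without a restriction on the graph, an optimal Bayesian network on $n$ variables can be found in $2^nn^{O(1)}$ steps \citep{ott2004,koivisto2004,silander2006}. The known algorithms for the tractable models are exponentially slower. \citet{korhonen2013} learn Bayesian networks of treewidth $w$ in $3^nn^{w+O(1)}$ steps. \citet{kangas2014} learn chordal Markov networks in $O(4^n)$ steps, and in $3^nn^{w+O(1)}$ steps when the width is bounded. Other exact methods use constraint solvers, integer programming or branch and bound \citep{corander2013,berg2014,nie2014,rantanen2017,studeny2017}, and do not come with better worst-case bounds. Fast subset convolution \citep{bjorklund2007} accelerates recurrences of this type when they compute sums \citep{kangas2015}. For maximization, however, it requires integer scores, and its cost is proportional to their magnitude, which is exponential in their bit length. To our knowledge, it has remained open whether the bases $3$ and $4$ can be lowered for general scores.

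In this paper, we propose ``StackSweep'', which lowers the base $3$ to $2$. The earlier algorithms join two separately optimized parts of the graph, so they enumerate pairs of disjoint vertex sets. StackSweep keeps a single set of used vertices, together with a short stack of the places where the graph is still to be extended. We then show that no dynamic program based on maximization and addition does substantially better. Our contributions are as follows:
\begin{itemize}
\item We learn an optimal chordal Markov network of treewidth at most $w$ in $2^{n+O(w\log^2(2n/w))}$ operations, for arbitrary real scores. This is $2^{n+o(n)}$ whenever $w=o(n)$. For the BIC score on $2^{o(n)}$ discrete samples, the bound $2^{n+o(n)}$ holds with no restriction on the width.
\item We learn an optimal Bayesian network of treewidth at most $w$ in $2^nn^{O(w\log(2n/w))}$ operations. Thus a constant bound on the treewidth does not increase the base of the running time over that of unconstrained learning.
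\item We prove that every $(\max,+)$-circuit for either problem has size $2^{n+\Omega(w\log^2(n/w))}$ when $w\ge2$ and $n/w$ is large. In this model, both the base $2$ and the quasi-polynomial factor are necessary. For chordal networks with $w\ge n/4$ we prove the lower bound $4^n/n^{O(1)}$, so the algorithm of \citet{kangas2014} is optimal there up to a polynomial factor.
\end{itemize}

Several of our ingredients are classical. Visiting the smaller subtree first keeps a stack short. This principle appears in register allocation \citep{ershov1958}, in the comparison of pathwidth with treewidth \citep{korach1993}, and in the simulation of grammars by automata \citep{esparza2011}. For weighted Steiner trees, \citet{fuchs2007} lowered a base from $3$ to $2+\epsilon$ by guessing cut vertices. Our lower bounds use the framework of \citet{jerrum1982}; see also \citet{jukna2015}. Trees that are hard to cut at a prescribed size were used for monotone lower bounds by \citet{hrubes2016}.

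Section 2 introduces the terminology and the two learning problems. Section 3 presents StackSweep, and Section 4 applies it to both problems. Section 5 contains the lower bounds. The proofs are given in the appendices.

\section{Preliminaries}

\subsection{Graph Terminology}

All graphs have the vertex set $V$, with $|V|=n$, unless stated otherwise. We write $\log$ for the logarithm to base $2$. A vertex set is \emph{complete} if its members are pairwise adjacent, and a \emph{maximal clique} is an inclusion-maximal complete set. An ordering of $V$ is \emph{perfect} if the earlier neighbors of each vertex form a complete set. A graph is \emph{chordal} if it has a perfect ordering.

A \emph{tree decomposition} of a graph is a tree whose nodes carry vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The \emph{treewidth} is the least $w$ for which there is a tree decomposition with bags of size at most $w+1$. A \emph{$w$-tree} is obtained from a complete graph on $w$ vertices by repeatedly adding a vertex and joining it to a complete set of size $w$. We use the following standard facts \citep[see, e.g.,][]{bodlaender1998}.
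\begin{itemize}
\item The treewidth is attained by a decomposition with at most $n$ bags. In any tree decomposition, each complete set lies in a bag.
\item A chordal graph has at most $n$ maximal cliques, and they are the bags of a tree decomposition, called a \emph{clique tree}.
\item A $w$-tree on $n>w$ vertices has $n-w$ maximal cliques, all of size $w+1$. Neighbors in its clique tree share exactly $w$ vertices.
\item A graph of treewidth at most $w<n$ has at most $wn-\binom{w+1}{2}$ edges, with equality exactly for $w$-trees.
\end{itemize}
In a directed acyclic graph (DAG), $pa(v)$ denotes the parent set of $v$. The \emph{moral graph} of a DAG is the undirected graph obtained by making every set $pa(v)\cup\{v\}$ complete. The treewidth of a DAG is that of its moral graph.

\subsection{Learning Problems}

In the problem $\Chordal(n,w)$ we are given a real score $f(S)$ for each nonempty $S\subseteq V$ with $|S|\le w+1$, and we put $f(\emptyset)=0$. Define $r$ on nonempty sets by $f(S)=\sum_{\emptyset\ne T\subseteq S}r(T)$. Let $G$ be a chordal graph of treewidth at most $w$, and let $P_v$ be the set of earlier neighbors of $v$ in a perfect ordering. The score of $G$ is
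\begin{equation}\label{eq:score}
\sum_{v\in V}\big(f(P_v\cup\{v\})-f(P_v)\big)=\sum_{T\neq\emptyset\text{ complete in }G}r(T).
\end{equation}
The equality holds because each complete set is counted at its last vertex. This is the usual sum of $f$ over the maximal cliques minus its sum over the separators of a clique tree. The task is to maximize the score. The width is unrestricted when $w\ge n-1$.

In the problem $\Bayes(n,w)$ we are given a real score $s(v,P)$ for each $v\in V$ and each $P\subseteq V\setminus\{v\}$ with $|P|\le w$. The task is to maximize $\sum_v s(v,pa(v))$ over DAGs of treewidth at most $w$.

We count additions, subtractions and comparisons of scores. For integer scores of $b$ bits, the running times of our algorithms exceed these counts by a factor polynomial in $n$ and $b$.

\section{StackSweep}

Both problems ask for a structure that can be built from the root of a tree decomposition towards its leaves. We first describe such constructions abstractly.

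\begin{definition}
A \emph{split system} on $V$ consists of a finite set $\Gamma$ of states, a start state $\sigma_0$, and a finite nonempty set $\mathcal R$ of rules of three kinds:
\begin{itemize}
\item a \emph{stop} at a state $\sigma$;
\item a \emph{step} $\sigma\to\sigma'$, which has a real gain and consumes a set of at most one vertex;
\item a \emph{split} $\sigma\to(\sigma',\sigma'')$.
\end{itemize}
A \emph{derivation} from $\sigma$ is a finite rooted tree of states with root $\sigma$, in which each node is expanded by a rule into zero, one or two children. It is \emph{proper} if no vertex is consumed twice. Its \emph{cover} is the set of consumed vertices, and its \emph{gain} is the total gain of its steps. A \emph{solution} is a proper derivation from $\sigma_0$ with cover $V$.
\end{definition}

Let $T_j(\sigma,Z)$ be the largest gain of a proper derivation from $\sigma$ with cover $Z$ and at most $j$ levels. Then $T_0=-\infty$, and $T_j(\sigma,Z)$ is the maximum, over the rules at $\sigma$, of
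\begin{equation}\label{eq:table}
\begin{cases}
0 & \text{for a stop, if } Z=\emptyset,\\
g+T_{j-1}(\sigma',Z\setminus Y) & \text{for a step with gain $g$ that consumes } Y\subseteq Z,\\
\max_{Y\subseteq Z}\big\{T_{j-1}(\sigma',Y)+T_{j-1}(\sigma'',Z\setminus Y)\big\} & \text{for a split.}
\end{cases}
\end{equation}
The earlier algorithms evaluate recurrences of this form for all $Z$. The base $3$ comes from the pairs $Y\subseteq Z$ in the last line.

We evaluate \eqref{eq:table} only for $|Z|\le k$, where $k$ is a threshold. A derivation with a larger cover is traversed one rule at a time. During the traversal we remember the set $S$ of all vertices consumed so far, and a stack of the states that have not been expanded yet. We do not record which branch consumed which vertex, because the single set $S$ is enough to keep the derivation proper. At a split we may continue with the branch that has the smaller cover. The cover is then at least halved whenever the stack grows, so it suffices to consider stacks of height at most
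$$d=\lceil\log(n/k)\rceil+1.$$

Algorithm \ref{alg:sweep} optimizes over all such traversals. A stack is written as a word whose last letter is the top. To \emph{raise} an entry to $x$ means to replace it by its maximum with $x$.

\begin{algorithm}[tb]
\caption{StackSweep}
\label{alg:sweep}
\begin{algorithmic}[1]
\STATE \textbf{Input:} split system $(\Gamma,\sigma_0,\mathcal R)$, threshold $1\le k\le n$, length bound $L\ge1$
\STATE \textbf{Output:} the gain of a solution
\STATE Compute $T_L(\sigma,Z)$ by \eqref{eq:table} for all $\sigma\in\Gamma$ and $|Z|\le k$
\STATE $F_0[\emptyset,\sigma_0]\leftarrow0$, and all other entries of $F_0$ are $-\infty$
\FOR{$t=1,\dots,L$}
\STATE $F_t\leftarrow F_{t-1}$
\FOR{$S\subseteq V$ and stacks $\alpha\sigma$ with $x:=F_{t-1}[S,\alpha\sigma]>-\infty$}
\STATE For each step $\sigma\to\sigma'$ with gain $g$ that consumes $Y\subseteq V\setminus S$, raise $F_t[S\cup Y,\alpha\sigma']$ to $x+g$
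\STATE If $|\alpha|+2\le d$, then for each split $\sigma\to(\sigma',\sigma'')$, raise $F_t[S,\alpha\sigma'\sigma'']$ and $F_t[S,\alpha\sigma''\sigma']$ to $x$
\STATE For each $Z\subseteq V\setminus S$ with $|Z|\le k$, raise $F_t[S\cup Z,\alpha]$ to $x+T_L(\sigma,Z)$
\ENDFOR
\ENDFOR
\STATE \textbf{return} $F_L[V,\text{empty stack}]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
Suppose that a split system has a solution of maximum gain with at most $L$ nodes. Then Algorithm \ref{alg:sweep} returns this gain. It uses
$$O\big(2^n\,L\,\beta\,|\mathcal R|\,(|\Gamma|+1)^d\big)$$
operations, where $\beta=\sum_{i\le k}\binom ni$.
\end{theorem}

A solution that attains the returned value is found by tracing back through the tables.

\section{Learning Network Structures}

In both applications we assume $1\le w<n$, and we take $k=w+1$ and $L=5n^2$. Then $d=O(\log(2n/w))$ and $n\le\beta\le(en/k)^k$.

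\subsection{Chordal Markov Networks}

The states are the sets $C\subseteq V$ with $|C|\le w+1$, and the start state is $\emptyset$. A state represents a complete set to which new vertices may be attached. The rules at $C$ are the following:
\begin{itemize}
\item \emph{Introduce} $v\notin C$, if $|C|\le w$: step to $C\cup\{v\}$, consume $v$, and gain $f(C\cup\{v\})-f(C)$.
\item \emph{Forget} $v\in C$: step to $C\setminus\{v\}$, with no consumption and no gain.
\item Split into $(C,C)$, or stop.
\end{itemize}

\begin{proposition}\label{prop:chordal}
The gain of every solution of this system is the score of a chordal graph of treewidth at most $w$. Conversely, the score of every such graph is the gain of a solution with at most $5n^2$ nodes.
\end{proposition}

Here $|\Gamma|=\beta$ and $|\mathcal R|=O(n\beta)$, so the bound in Theorem \ref{thm:sweep} is $2^n\beta^{O(d)}$. Since $\log\beta=O(w\log(2n/w))$, we obtain the following result.

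\begin{theorem}\label{thm:chordal}
$\Chordal(n,w)$ can be solved with $2^{\,n+O(w\log^2(2n/w))}$ operations.
\end{theorem}

For penalized likelihood on discrete data, a bound on the width holds automatically. Suppose we have $N\ge2$ samples, and variable $v$ has $\kappa_v\ge2$ states. The BIC score is given by
$$f(S)=-N\hat H(S)-\frac{\ln N}{2}\Big(\prod_{v\in S}\kappa_v-1\Big),$$
where $\hat H(S)$ is the empirical entropy of the variables in $S$, in nats.

\begin{corollary}\label{cor:bic}
If $N=2^{o(n)}$, a graph that maximizes the BIC score among all chordal graphs can be found with $2^{n+o(n)}$ operations.
\end{corollary}

\subsection{Bayesian Networks}

We use the boundary information of \citet{korhonen2013}. A state is a pair $(C,I)$, where $C$ is a linearly ordered set of at most $w+1$ vertices and $I\subseteq C$. The members of $I$ are \emph{pending}: their parents are to be chosen in the current branch. The start state is $(\emptyset,\emptyset)$, and the rules at $(C,I)$ are the following:
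\begin{itemize}
\item \emph{Introduce} $v\notin C$, if $|C|\le w$: insert $v$ at any place in $C$, add it to $I$, and consume it.
\item \emph{Assign} $v\in I$: choose a set $P$ of predecessors of $v$ in $C$, remove $v$ from $I$, and gain $s(v,P)$.
\item \emph{Forget} $v\in C\setminus I$: remove $v$ from $C$.
\item Split into $(C,I')$ and $(C,I\setminus I')$ for some $I'\subseteq I$, or stop if $I=\emptyset$.
\end{itemize}
Only introductions consume vertices, and only assignments have a gain.

\begin{proposition}\label{prop:bayes}
The gain of every solution of this system is the score of a DAG of treewidth at most $w$. Conversely, the score of every such DAG is the gain of a solution with at most $5n^2$ nodes.
\end{proposition}

Now $|\Gamma|\le(2n+1)^{w+1}$ and $|\mathcal R|=O(n^22^w|\Gamma|)$, so Theorem \ref{thm:sweep} gives the following result.

\begin{theorem}\label{thm:bayes}
$\Bayes(n,w)$ can be solved with $2^n\,n^{O(w\log(2n/w))}$ operations.
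\end{theorem}

\section{Lower Bounds}

For fixed $w$, the stack costs a quasi-polynomial factor. For unrestricted width, Theorem \ref{thm:chordal} does not improve on $4^n$. We show that both limitations are shared by all algorithms of the following kind.

\begin{definition}
A \emph{$(\max,+)$-circuit} is a sequence of gates. Each gate is an input, which holds a linear form in the scores with integer coefficients, or is the maximum or the sum of two earlier gates. The \emph{size} is the number of gates. The circuit \emph{solves} a problem if its last gate equals the optimal score for every choice of real scores.
\end{definition}

The recurrences of \citet{korhonen2013} and \citet{kangas2014}, written for additive scores, are such circuits. So is Algorithm \ref{alg:sweep} in both applications, because the set of finite table entries does not depend on the scores. Inputs may have negative coefficients, so subtracting the score of a separator is allowed.

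We analyze how a circuit produces the $w$-trees. Let $m=n-w$ be their number of maximal cliques. Encode a $w$-tree $G$ by the $0/1$ vector $z_G$ that indicates which nonempty sets of size at most $w+1$ are complete. This is essentially the characteristic imset used by \citet{studeny2017}. The \emph{weight} of a vector is the sum of its coordinates at sets of size $w+1$, so $z_G$ has weight $m$.

\begin{definition}
A \emph{product} is a triple $(\mathcal A_1,\mathcal A_2,\mathcal A_3)$ of nonempty sets of $0/1$ vectors of weight at most $m/2$, such that every sum $a_1+a_2+a_3$ with $a_i\in\mathcal A_i$ equals $z_G$ for some $w$-tree $G$. These $w$-trees are the \emph{members} of the product. A vertex set is \emph{fixed} if it is complete in all members.
\end{definition}

\begin{lemma}\label{lem:cover}
Let $n\ge w+2$. Suppose that a $(\max,+)$-circuit of size $J$ solves $\Bayes(n,w)$, or solves $\Chordal(n,w')$ for some $w'\ge w$. Then there are at most $5J+2$ products such that every $w$-tree on $V$ is a member of one of them.
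\end{lemma}

The next lemma shows that the three parts of a product can meet only in fixed sets.

\begin{lemma}\label{lem:color}
For every product there is a partition $V=U_1\cup U_2\cup U_3$, possibly with empty parts, such that the maximal cliques of each member can be colored by $1,2,3$ with the following properties:
\begin{itemize}
\item[(a)] Each color is used at most $m/2$ times.
\item[(b)] Each vertex of $U_i$ lies in a maximal clique of color $i$.
\item[(c)] The intersection of two maximal cliques of different colors is fixed.
\end{itemize}
\end{lemma}

To apply these lemmas we choose a $w$-tree on $n$ \emph{positions}, called the template, and label its positions by a uniformly random bijection to $V$. If each product contains the labeled template with probability at most $p$, then Lemma \ref{lem:cover} gives $5J+2\ge1/p$.

\subsection{Bounded Width}

The first template has the shape of a tree that is hard to bisect. It is well known that complete ternary trees have logarithmic bisection width, and we need an approximate version of this fact.

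\begin{lemma}\label{lem:tree}
For every sufficiently large $q$ there is a tree $R$ with $q$ nodes and maximum degree at most $4$ with the following property. If $Y$ is a set of nodes with $\big||Y|-q/2\big|\le\sqrt q$, then at least $\lfloor\frac14\log_3q\rfloor-1$ edges leave $Y$.
\end{lemma}

We replace each node of $R$ by $w$ positions. The partition in Lemma \ref{lem:color} then accounts for a factor of about $2^{-n}$ in $p$. If it is close to a bisection, then $\Omega(w\log(n/w))$ vertices must lie in fixed edges, and each of them accounts for a further factor $(w/n)^{\Omega(1)}$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $q_0$ such that the following holds for all $w\ge2$ and $n\ge q_0w$. Every $(\max,+)$-circuit that solves $\Bayes(n,w)$, or solves $\Chordal(n,w')$ for some $w'\ge w$, has size at least
$$2^{\,n+c\,w\log^2(n/w)}.$$
\end{theorem}

For a chordal width bound larger than $n/q_0$, we apply the theorem with $w=\lfloor n/q_0\rfloor$ and get $2^{n+\Omega(n)}$. Together with Theorems \ref{thm:chordal} and \ref{thm:bayes}, this determines the second-order term of the exponent up to a constant factor.

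\begin{corollary}
For sufficiently large $n$ and all $2\le w<n$, the smallest $(\max,+)$-circuit for $\Chordal(n,w)$ has size $2^{\,n+\Theta(w\log^2(2n/w))}$. The same holds for $\Bayes(n,w)$ when $2\le w\le n^{1-\epsilon}$, for any fixed $\epsilon>0$.
\end{corollary}

\subsection{Unrestricted Width}

The second template consists of a complete set of $n/4$ positions and three legs of $n/4$ positions each. Each leg gradually replaces the central positions by its own. A product that separates the three legs at the center determines a partition of $V$ into four equal parts. We show that every other way of cutting the template determines at least as much about the labeling.

\begin{theorem}\label{thm:four}
If $w'\ge n/4$, every $(\max,+)$-circuit that solves $\Chordal(n,w')$ has size at least $4^n/n^{O(1)}$.
\end{theorem}

\section{Conclusion}

We showed that chordal Markov networks and Bayesian networks of bounded treewidth can be learned exactly in $2^{n+o(n)}$ operations for arbitrary real scores. We also determined the cost of learning chordal networks by $(\max,+)$-circuits at every width $w\ge2$. The improvement is asymptotic: the stack increases memory as well as time by a quasi-polynomial factor, and we have not evaluated the algorithm experimentally. The lower bounds are unconditional, but they do not apply to algorithms that branch on the scores or subtract intermediate results. It remains open whether such algorithms can learn chordal networks of unrestricted width in $O((4-\epsilon)^n)$ operations on real scores, or remove the quasi-polynomial factor at fixed width.

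\begin{thebibliography}{99}

\bibitem[Berg et~al.(2014)]{berg2014}
J.~Berg, M.~J\"arvisalo, and B.~Malone. Learning optimal bounded treewidth Bayesian networks via maximum satisfiability. In \emph{AISTATS}, 2014.

\bibitem[Bj\"orklund et~al.(2007)]{bjorklund2007}
A.~Bj\"orklund, T.~Husfeldt, P.~Kaski, and M.~Koivisto. Fourier meets M\"obius: fast subset convolution. In \emph{STOC}, 2007.

\bibitem[Bodlaender(1998)]{bodlaender1998}
H.~L. Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. \emph{Theoretical Computer Science}, 209, 1998.

\bibitem[Chow and Liu(1968)]{chow1968}
C.~K. Chow and C.~N. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 14, 1968.

\bibitem[Corander et~al.(2013)]{corander2013}
J.~Corander, T.~Janhunen, J.~Rintanen, H.~Nyman, and J.~Pensar. Learning chordal Markov networks by constraint satisfaction. In \emph{NIPS}, 2013.

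\bibitem[Ershov(1958)]{ershov1958}
A.~P. Ershov. On programming of arithmetic operations. \emph{Communications of the ACM}, 1, 1958.

\bibitem[Esparza et~al.(2011)]{esparza2011}
J.~Esparza, P.~Ganty, S.~Kiefer, and M.~Luttenberger. Parikh's theorem: a simple and direct automaton construction. \emph{Information Processing Letters}, 111, 2011.

\bibitem[Fuchs et~al.(2007)]{fuchs2007}
B.~Fuchs, W.~Kern, D.~M\"olle, S.~Richter, P.~Rossmanith, and X.~Wang. Dynamic programming for minimum Steiner trees. \emph{Theory of Computing Systems}, 41, 2007.

\bibitem[Hrube\v{s} and Yehudayoff(2016)]{hrubes2016}
P.~Hrube\v{s} and A.~Yehudayoff. On isoperimetric profiles and computational complexity. In \emph{ICALP}, 2016.

\bibitem[Jerrum and Snir(1982)]{jerrum1982}
M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{Journal of the ACM}, 29, 1982.

\bibitem[Jukna(2015)]{jukna2015}
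S.~Jukna. Lower bounds for tropical circuits and dynamic programs. \emph{Theory of Computing Systems}, 57, 2015.

\bibitem[Kangas et~al.(2014)]{kangas2014}
K.~Kangas, T.~Niinim\"aki, and M.~Koivisto. Learning chordal Markov networks by dynamic programming. In \emph{NIPS}, 2014.

\bibitem[Kangas et~al.(2015)]{kangas2015}
K.~Kangas, T.~Niinim\"aki, and M.~Koivisto. Averaging of decomposable graphs by dynamic programming and sampling. In \emph{UAI}, 2015.

\bibitem[Koivisto and Sood(2004)]{koivisto2004}
M.~Koivisto and K.~Sood. Exact Bayesian structure discovery in Bayesian networks. \emph{Journal of Machine Learning Research}, 5, 2004.

\bibitem[Korach and Solel(1993)]{korach1993}
E.~Korach and N.~Solel. Tree-width, path-width, and cutwidth. \emph{Discrete Applied Mathematics}, 43, 1993.

\bibitem[Korhonen and Parviainen(2013)]{korhonen2013}
J.~H. Korhonen and P.~Parviainen. Exact learning of bounded tree-width Bayesian networks. In \emph{AISTATS}, 2013.

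\bibitem[Nie et~al.(2014)]{nie2014}
S.~Nie, D.~D. Mau\'a, C.~P. de~Campos, and Q.~Ji. Advances in learning Bayesian networks of bounded treewidth. In \emph{NIPS}, 2014.

\bibitem[Ott et~al.(2004)]{ott2004}
S.~Ott, S.~Imoto, and S.~Miyano. Finding optimal models for small gene networks. In \emph{Pacific Symposium on Biocomputing}, 2004.

\bibitem[Rantanen et~al.(2017)]{rantanen2017}
K.~Rantanen, A.~Hyttinen, and M.~J\"arvisalo. Learning chordal Markov networks via branch and bound. In \emph{NIPS}, 2017.

\bibitem[Silander and Myllym\"aki(2006)]{silander2006}
T.~Silander and P.~Myllym\"aki. A simple approach for finding the globally optimal Bayesian network structure. In \emph{UAI}, 2006.

\bibitem[Srebro(2003)]{srebro2003}
N.~Srebro. Maximum likelihood bounded tree-width Markov networks. \emph{Artificial Intelligence}, 143, 2003.

\bibitem[Studen\'y and Cussens(2017)]{studeny2017}
M.~Studen\'y and J.~Cussens. Towards using the chordal graph polytope in learning decomposable models. \emph{International Journal of Approximate Reasoning}, 88, 2017.

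\end{thebibliography}

\newpage
\appendix
\section{Appendices}

\subsection{Proof of Theorem \ref{thm:sweep}}
\begin{proof}
We claim that each finite entry $F_t[S,\alpha]$ is the gain of a partial derivation from $\sigma_0$ that consumes each vertex of $S$ once, consumes no other vertex, and whose unexpanded leaves are the letters of $\alpha$. This holds for $t=0$. Each update expands one leaf, either by a rule or by an entire proper derivation, and consumes only vertices outside $S$. So the claim holds for all $t$, and a finite returned value is the gain of a solution.

Conversely, fix a solution with at most $L$ nodes. We traverse it with a stack of its nodes, which initially holds the root. If the subtree of the top node covers at most $k$ vertices, we pop that node. The corresponding entry of $T_L$ is at least the gain of this subtree. Otherwise we replace the top node by its children, and at a split we put a child with the smaller cover on top. Each move disposes of at least one node, so there are at most $L$ moves.

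At all times, the node at height $i$ of the stack covers at most $n/2^{i-1}$ vertices. A split at height $i$ is expanded only if $n/2^{i-1}>k$, which implies $i\le\lceil\log(n/k)\rceil$. Hence the height never exceeds $d$. All moves of the traversal are therefore updates of the algorithm, and the returned value is at least the gain of the fixed solution.

The table $T_L$ costs $O(L\,|\mathcal R|\,\beta\,2^k)$ operations. Each of the $L$ rounds handles at most $2^n(|\Gamma|+1)^d$ entries, with $O(|\mathcal R|+\beta)$ updates for each.
\end{proof}

\subsection{Proof of Proposition \ref{prop:chordal}}
\begin{proof}
In a solution, each vertex $v$ is introduced exactly once. Let $P_v$ be the state at which this happens, and join $v$ to all vertices of $P_v$. By induction from the root, every state in the solution is complete in the resulting graph. Order the vertices by their introduction in a preorder traversal. The members of $P_v$ are introduced at ancestors, so the earlier neighbors of $v$ are exactly $P_v$. The ordering is thus perfect, and $|P_v|\le w$. The graph is chordal with treewidth at most $w$, and the gain is its score \eqref{eq:score}.

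Conversely, root a clique tree of a given graph $G$, and start by introducing the vertices of the root clique. On reaching a maximal clique, stop if it is a leaf, and otherwise use splits to obtain one copy of it for each child. Move to a child by forgetting the vertices outside it and then introducing its new vertices. The cliques that contain a vertex form a subtree, so each vertex is introduced exactly once. Every state is complete in $G$, and every maximal clique of $G$ is a state. Hence the graph of this solution is $G$. There are $n$ introductions, at most $n$ splits, at most $n$ stops and at most $n^2$ forgetting steps.
\end{proof}

\subsection{Proof of Corollary \ref{cor:bic}}
\begin{proof}
The likelihood part of the score is $-N\sum_v\hat H(v\mid P_v)$, which lies in $[-Nn\ln N,0]$. By \eqref{eq:score}, the penalty is $\frac{\ln N}{2}\sum_T\prod_{v\in T}(\kappa_v-1)$, where $T$ ranges over the nonempty complete sets. If a graph has a complete set of size $j$, its penalty exceeds that of the empty graph by at least $\frac{\ln N}{2}(2^j-j-1)$. For an optimal graph this gives $2^j\le2Nn+j+1\le3Nn$. It is therefore enough to solve $\Chordal(n,w)$ for some $w\le\log(3Nn)=o(n)$. This requires $2^{o(n)}$ scores, each computable in time polynomial in $N$ and $n$, and Theorem \ref{thm:chordal} applies.
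\end{proof}

\subsection{Proof of Proposition \ref{prop:bayes}}
\begin{proof}
In a solution each vertex is introduced once, so the nodes whose sets $C$ contain it form a subtree. A pending vertex stays pending in exactly one branch of each split. It cannot be forgotten, and its branch cannot stop, until it is assigned. So each vertex $v$ is assigned exactly one parent set, which lies in a common set $C$ with $v$. The sets $C$ thus form a tree decomposition of the moral graph with bags of size at most $w+1$, and the gain is the score.

To prove acyclicity, traverse the solution in preorder and maintain a linear order on all vertices introduced so far. We keep this order consistent with every ordered set $C$ visited so far. A newly introduced vertex has not occurred before, so it can be inserted between its predecessor and its successor in the current set $C$, or at an end if one of them is missing. In the final order, each parent precedes its child.

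Conversely, take a DAG of treewidth at most $w$ and a rooted tree decomposition of its moral graph with at most $n$ bags of size at most $w+1$. Order all bags by one topological order of the DAG. For each $v$, choose a bag that contains $pa(v)\cup\{v\}$. Traverse the decomposition as in the proof of Proposition \ref{prop:chordal}, and assign $pa(v)$ to $v$ on reaching its chosen bag. At each split, pass every pending vertex to the branch that contains its chosen bag. A vertex belongs to all bags between its introduction and its chosen bag, so it is never forgotten while pending, and no vertex is pending at a stop. The solution has at most $n^2+4n$ nodes.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cover}}
\begin{proof}
\emph{Step 1: sets of vectors.} For chordal networks we use the numbers $r(T)$ as variables. They range over all real vectors, and an integer linear form in $f$ is an integer linear form in $r$. In both problems, the score of a structure is now the inner product of the variables with a $0/1$ vector. This vector indicates the complete sets of the graph, or the pairs $(v,pa(v))$ of the DAG.

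Associate a finite set $Z_g$ of integer vectors with each gate $g$. An input gives the singleton of its coefficient vector, a maximum gives the union of two sets, and a sum gives their Minkowski sum. The value of $g$ is the largest inner product of the variables with a vector in $Z_g$. The output set therefore has the same convex hull as the set of vectors of feasible structures. The latter are $0/1$ vectors, so they are the vertices of this hull and its only integer points. Hence the two sets are equal.

\emph{Step 2: restriction to $w$-trees.} Fix a linear functional. At each union gate whose two operands have different maxima of this functional, discard the operand with the smaller maximum. By induction, each gate now produces exactly the maximizers in its former set.

For $\Chordal(n,w')$ with $w'>w$, we first use this operation to minimize the number of complete sets of size $w+2$, and then drop all coordinates of size greater than $w+1$. We are left with the chordal graphs of treewidth at most $w$. Maximizing the number of edges then leaves exactly the $w$-trees.

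For $\Bayes(n,w)$, we maximize the number of arcs. A feasible DAG has at most $wn-\binom{w+1}2$ arcs. Equality holds exactly when its moral graph is a $w$-tree $G$ that coincides with its underlying undirected graph. Every $w$-tree occurs in this way, by orienting it along its construction. For such a DAG, a topological order is a perfect ordering of $G$. So the linear map that sends the unit vector of $(v,P)$ to the indicator of $\{T:v\in T\subseteq P\cup\{v\}\}$ sends the vector of the DAG to $z_G$. We apply this map to all inputs.

In both cases we have a circuit with at most $J$ gates that produces $Z=\{z_G:G\text{ is a $w$-tree on }V\}$.

\emph{Step 3: nonnegative inputs.} Let $\mu_g$ be the coordinatewise minimum of $Z_g$, and put $Z'_g=Z_g-\mu_g$. An input has $Z'_g=\{0\}$. A sum of $g_1$ and $g_2$ has $Z'_g=Z'_{g_1}+Z'_{g_2}$. A union has
$$Z'_g=\big(Z'_{g_1}+(\mu_{g_1}-\mu_g)\big)\cup\big(Z'_{g_2}+(\mu_{g_2}-\mu_g)\big),$$
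and both shifts are nonnegative. At the output we add back its minimum, which is also nonnegative. This gives a circuit for $Z$ with at most $5J+2$ gates, all of whose vectors are nonnegative. From now on $Z_g$ refers to this circuit.

\emph{Step 4: products.} Fix a $w$-tree $G$. We walk from the output towards the inputs and maintain a gate $g$ and a decomposition $z_G=a+b$ such that
$$a\in Z_g,\qquad a\text{ has weight greater than }m/2,\qquad b\ge0,\qquad b+Z_g\subseteq Z.$$
Initially $b=0$. At a union, we move to an operand that contains $a$. At a sum, we write $a=a_1+a_2$ with one summand from each operand. If a summand has weight greater than $m/2$, we move to its gate and add the other summand to $b$. Otherwise we stop. We also stop at an input.

For a sum gate $g$, collect the vectors $a_1$, $a_2$ and $b$ of all $w$-trees that stop at $g$ into sets $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3$. They are $0/1$ vectors of weight at most $m/2$. Any sum of one vector from each set lies in $b+Z_g\subseteq Z$ for some $b\in\mathcal A_3$. So these sets form a product.

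For an input with vector $a$, choose $0/1$ vectors $a_1,a_2$ with $a_1+a_2\le a$ and with weights $\lfloor m/2\rfloor$ and $1$. Take $\mathcal A_1=\{a_1\}$ and $\mathcal A_2=\{a_2\}$, and let $\mathcal A_3$ consist of the vectors $z_G-a_1-a_2$ of all $w$-trees that stop there. Since $m\ge2$, all weights are at most $m/2$, and this is again a product. We have obtained at most one product for each gate.
\end{proof}

\subsection{Proof of Lemma \ref{lem:color}}
\begin{proof}
Say that a vector \emph{reaches} $v$ if it equals $1$ at some set of size $w+1$ that contains $v$. For each $v$ there is an $i$ such that all vectors in $\mathcal A_i$ reach $v$. Otherwise we could add three vectors that do not reach $v$, and obtain a $w$-tree in which $v$ lies in no maximal clique. We put $v$ in $U_i$ for one such $i$.

For a member $G$, fix a representation $z_G=a_1+a_2+a_3$, and give a maximal clique $K$ the color $i$ for which $a_i(K)=1$. Properties (a) and (b) are immediate.

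For (c), let $S\neq\emptyset$ be the intersection of two maximal cliques of different colors, and let $a_j(S)=1$. All vectors in the two families other than $\mathcal A_j$ vanish at $S$, since otherwise some sum would have a coordinate greater than $1$. One of the two cliques, say $K$, has a color $i\ne j$. Take any member $G'$, with $z_{G'}=a'_1+a'_2+a'_3$, and replace $a'_i$ by $a_i$ in this sum. The result encodes a $w$-tree in which $K$ is complete, and hence so is $S$. This forces $a'_j(S)=1$. Therefore $S$ is complete in $G'$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tree}}
\begin{proof}
Let $h=\lfloor\frac14\log_3q\rfloor$. Take the complete ternary tree of depth $h$, and attach paths to its $3^h$ leaves so that there are $q$ nodes in total and the path lengths differ by at most one.

For $1\le j\le h$, the $3^j$ subtrees rooted at depth $j$ have total size $q-(3^j-1)/2$, and their sizes differ by at most $3^{h-j}$. So each has size within $3^h$ of $q3^{-j}$. A subtree rooted deeper than $h$ has size at most $q3^{-h}+3^h$.

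Suppose that $t$ edges leave $Y$. We may assume $t\le h$. Let $j_1,\dots,j_t$ be the depths of their lower endpoints, with depths greater than $h$ replaced by $h$. The indicator of $Y$ equals its value at the root plus a signed sum of the indicators of the subtrees below these edges. Hence, for each $0\le j<h$, the number $|Y|/q$ is within
$$\sum_{i:\,j_i>j}3^{-j_i}+h3^h/q$$
of an integer multiple of $3^{-j}$. As $3^j$ is odd, the distance from $1/2$ to the nearest such multiple is $3^{-j}/2$. With $\epsilon=(h3^h+\sqrt q)/q$ we get
$$\frac12\le\sum_{i:\,j_i>j}3^{j-j_i}+3^j\epsilon .$$
Summing over $0\le j<h$ gives $h/2\le t/2+3^h\epsilon/2$. Since $3^h\le q^{1/4}$, we have $3^h\epsilon\le1$ for large $q$, and so $t\ge h-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We use two observations here and in the next proof. First, a circuit for $V$ gives a circuit of the same size for any $V'\subseteq V$. It suffices to substitute $f(S\cap V')$ for $f(S)$ in the chordal problem. In the Bayesian problem, we substitute $s(v,P\cap V')$ for $s(v,P)$ if $v\in V'$, and $0$ otherwise. Second, for integers $0\le u\le n$ we have
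\begin{equation}\label{eq:stirling}
u!\le en\,(u/e)^u\qquad\text{and}\qquad n!\ge(n/e)^n .
\end{equation}

\begin{proof}
By discarding fewer than $w$ variables we may assume that $n=wq$ for a large integer $q$. The loss of a factor $2^w$ is absorbed by the constant $c$.

\emph{The template.} Root the tree $R$ of Lemma \ref{lem:tree}, and replace each node $a$ by a block of positions $a_1,\dots,a_w$. The root block is complete. For a child $b$ of $a$ and $j=1,\dots,w$, join $b_j$ to
$$\{a_j,\dots,a_w\}\cup\{b_1,\dots,b_{j-1}\}.$$
This is a complete set of size $w$, so the template is a $w$-tree. Each block is complete, adjacent blocks are joined by the matching $a_jb_j$, and the maximum degree is at most $5w\le n$.

\emph{Structure of a product.} Fix a product and the partition of Lemma \ref{lem:color}. Let $X$ be the set of vertices that lie in a fixed edge. Put $x=|X|$ and $u_i=|U_i\setminus X|$, and number the colors so that $u_1\ge u_2\ge u_3$.

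Consider a member and a vertex $v\in U_i\setminus X$. The maximal cliques that contain $v$ form a subtree of the clique tree. Two neighbors in this subtree share $w\ge2$ vertices, including $v$, so their intersection is not fixed. By (b) and (c), all these cliques have color $i$. In particular, adjacent vertices outside $X$ belong to the same set $U_i$.

Root the clique tree at a clique whose color is not $i$. Every other clique has exactly one vertex that is missing from its parent, and each vertex of $U_i\setminus X$ arises in this way from a clique of color $i$. By (a), we have $u_i\le m/2\le n/2$.

\emph{Counting labelings.} We count the labelings that make the template a member. The fixed edges form a graph on $X$ with no isolated vertices, so it has at most $x/2$ components. Each component must be placed along edges of the template. There are at most $n$ positions for its first vertex, and at most $5w$ for each further vertex along a spanning tree. So $X$ can be placed in at most $(5wn)^{x/2}$ ways.

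Given this placement, call an edge $ab$ of $R$ \emph{broken} if $X$ meets all $w$ matching edges $a_jb_j$. As $R$ has maximum degree at most $4$, the number $t$ of broken edges satisfies
\begin{equation}\label{eq:broken}
t\le4x/w\le2x .
\end{equation}
Deleting them splits $R$ into $t+1$ pieces. The positions of a piece that are not occupied by $X$ form a connected or empty set in the template, so their labels lie in a single set $U_i$. There are at most $3^{2x+1}$ ways to choose these indices, and then at most $u_1!\,u_2!\,u_3!$ ways to complete the labeling.

Since $u_1,u_2\le n/2$ and $u_3\le n/3$, the inequalities \eqref{eq:stirling} give
$$\frac{u_1!\,u_2!\,u_3!}{n!}\le(en)^3\Big(\frac en\Big)^x\prod_{i=1}^3\Big(\frac{u_i}{n}\Big)^{u_i}\le(en)^3\,2^{-n}\Big(\frac{2e}{n}\Big)^x\Big(\frac23\Big)^{u_3}.$$
For large $q$ we have $18e\sqrt{5/q}\le q^{-1/4}\le2/3$. The probability $p$ that the labeled template is a member therefore satisfies
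\begin{equation}\label{eq:prob}
p\le3(en)^3\,2^{-n}\,q^{-x/4}\,(2/3)^{u_3}.
\end{equation}

\emph{Two cases.} If $x+u_3>w\sqrt q$, the last two factors in \eqref{eq:prob} multiply to at most $(2/3)^{w\sqrt q}$.

Otherwise, assume $p>0$ and take a labeling that makes the template a member. Let $Y$ be the union of the pieces that contain a label from $U_1\setminus X$. Then
$$u_1\le w|Y|\le u_1+x\qquad\text{and}\qquad(n-x-u_3)/2\le u_1\le n/2 .$$
It follows that $\big||Y|-q/2\big|\le(x+u_3)/w\le\sqrt q$. All edges that leave $Y$ are broken, so Lemma \ref{lem:tree} and \eqref{eq:broken} give $x=\Omega(w\log q)$.

In both cases $p\le3(en)^3\,2^{-n-\Omega(w\log^2q)}$. Since $\log n\le w\log q$, the polynomial factor is absorbed when $q$ is large. Lemma \ref{lem:cover} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:four}}
\begin{proof}
By discarding at most seven variables we may assume that $n=4w$, where $w=2h+1\le w'$ is odd. Then $m=3w$.

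\emph{The template.} Let $C$ be a set of $w$ positions. Choose bijections $\rho_1,\rho_2,\rho_3:C\to\{1,\dots,w\}$ whose sum is the constant $3(w+1)/2$. For example, index $C$ by $j=0,\dots,2h$ and take $\rho_1-1=j$ and $\rho_2-1=(j+h)\bmod w$. Then $\rho_3-1$ runs through the even values in $\{0,\dots,2h\}$ for $j\le h$, and through the odd values for $j>h$.

For $i=1,2,3$, leg $i$ has further positions $y_{i,1},\dots,y_{i,w}$. For $0\le t<w$ define
$$Q_i(t)=\{y_{i,1},\dots,y_{i,t}\}\cup\{c\in C:\rho_i(c)>t\},\qquad K_i(t+1)=Q_i(t)\cup\{y_{i,t+1}\}.$$
Each $Q_i(t)$ has size $w$. We have $Q_i(0)=C$, and $Q_i(t)=K_i(t)\cap K_i(t+1)$ for $t\ge1$. The sets $K_i(t)$ are thus the maximal cliques of a $w$-tree, which is our template. Each position of $C$ lies in $3(w+1)/2>m/2$ of them.

\emph{Cuts.} Fix a product and a labeling that makes the template a member, and color the maximal cliques by Lemma \ref{lem:color}. For $t\ge1$, call $Q_i(t)$ a \emph{cut} of leg $i$ if $K_i(t)$ and $K_i(t+1)$ have different colors. Call $C=Q_i(0)$ a cut of all three legs if $K_1(1),K_2(1),K_3(1)$ do not all have the same color. By (a), at least two legs have a cut.

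For each leg with a cut, \emph{record} its first cut $Q_i(a_i)$ and its last cut $Q_i(b_i)$. For a leg with no cut, put $b_i=0$. The cliques $K_i(t)$ with $t>b_i$ have a common color $\chi_i$. The positions in $O_i=\{y_{i,t}:t>b_i\}$ lie only in these cliques, so by (b) their labels belong to $U_{\chi_i}$. They lie in no recorded cut.

Every other position lies in a recorded cut. For $y_{i,t}$ with $t\le b_i$, this cut is $Q_i(b_i)$. By (a), a position of $C$ lies in cliques of two colors. It therefore lies in some cut $Q_i(t)$, and hence in $Q_i(a_i)$.

\emph{Classes.} We partition the positions into classes. Positions in recorded cuts are grouped according to which recorded cuts contain them. These classes have size at most $w$. For each color $\chi$, the union of the sets $O_i$ with $\chi_i=\chi$ is a further class, of size at most $3w/2$ by (a). The number of classes is bounded by a constant.

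By (c), the label set of each cut is fixed. There are at most $m(w+1)\le n^2$ fixed sets of size $w$, because all of them are complete in any one member. Hence there are only $n^{O(1)}$ possibilities for the recorded cuts, their label sets, and the colors $\chi_i$. Together with $U_1,U_2,U_3$, these data determine the classes and the label set of each class.

From now on we measure all set sizes, and the numbers $a_i,b_i,t$, in units of $w$. Let $\lambda_1,\lambda_2,\dots$ be the class sizes, which sum to $4$, and let $\eta(\lambda)=-\lambda\ln\lambda$, with $\eta(0)=0$. By \eqref{eq:stirling}, the probability that a random labeling agrees with given data is at most
$$\frac{\prod_j(\lambda_jw)!}{n!}\le n^{O(1)}\,4^{-n}\exp\Big(-w\sum_j\eta(\lambda_j)\Big).$$
By Lemma \ref{lem:cover}, it remains to prove that
\begin{equation}\label{eq:entropy}
\sum_j\eta(\lambda_j)\ge0 .
\end{equation}
This is clear if all classes have size at most $1$. Otherwise, exactly one class is larger. It is the union of two or three sets $O_i$, and it has size $1+\xi$ with $0<\xi\le1/2$. Its contribution to \eqref{eq:entropy} is $-(1+\xi)\ln(1+\xi)\ge-\xi-\xi^2/2\ge-5\xi/4$.

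\emph{Two cuts at an intermediate distance.} Define the distance between cuts $A$ and $B$ as $|A\setminus B|=|B\setminus A|$. Cuts at indices $t$ and $t'$ in different legs have distance between $\max(t,t')$ and $t+t'$. We claim that two recorded cuts have distance in $[\theta,1-\theta]$, where $\theta=\xi/4\le1/8$.

Let $O_j$ be the second largest of the sets that form the large class. Its size $1-b_j$ lies between $\xi/2$ and $(1+\xi)/2$. So $1/4\le b_j\le1-2\theta$, and leg $j$ has a cut. If another leg $k$ has a first cut with $a_k<\theta$, then this cut and the last cut of leg $j$ have distance in $[b_j,b_j+\theta]$, which proves the claim. This covers the case that $C$ is a cut.

Suppose that $C$ is not a cut, and let $\ell\in\{2,3\}$ legs have cuts. The cliques that precede the first cuts, and all cliques of a leg with no cut, have the same color. By (a), the indices of the first cuts satisfy $\sum_ia_i+(3-\ell)\le3/2$. The first cuts are therefore $\ell$ sets of size $1$ whose union has size at most $1+\sum_ia_i\le\ell-1/2$. Two of them have an intersection of size at least $1/6$, so their distance is at most $1-\theta$. If it is at least $\theta$, the claim holds. If not, both of their indices are less than $\theta$. One of these two legs differs from $j$, and the preceding paragraph applies.

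\emph{The entropy bound.} Let $A$ and $B$ be recorded cuts at distance $\delta\in[\theta,1-\theta]$. The sets $A\setminus B$, $B\setminus A$ and $A\cap B$ are unions of classes. As $\eta$ is subadditive, these classes contribute at least $2\eta(\delta)+\eta(1-\delta)$.

The remaining classes, apart from the large one, have sizes at most $1$ and total size $2-\xi-\delta$. By concavity they contribute at least $\eta(\{2-\xi-\delta\})$, where the braces denote the fractional part. It is thus enough to show that
$$\psi(\delta):=2\eta(\delta)+\eta(1-\delta)+\eta(\{2-\xi-\delta\})\ge5\xi/4 .$$
Since $\eta(0)=\eta(1)=0$, the function $\psi$ is continuous, and it is concave on each of $[\xi/4,1-\xi]$ and $[1-\xi,1-\xi/4]$. We check the three endpoints. Using $\eta(1-y)\ge y(1-y)$, $\eta(\xi/4)\ge\xi/2$, $\eta(\xi)\ge\xi/2$ and $\xi\le1/2$, we obtain
\begin{align*}
\psi(\xi/4)&=2\eta(\xi/4)+\eta(1-\xi/4)+\eta(1-5\xi/4)\ge\big(1+\tfrac7{32}+\tfrac{15}{32}\big)\xi,\\
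\psi(1-\xi)&=2\eta(1-\xi)+\eta(\xi)\ge\big(1+\tfrac12\big)\xi,\\
\psi(1-\xi/4)&=2\eta(1-\xi/4)+\eta(\xi/4)+\eta(1-3\xi/4)\ge\big(\tfrac{14}{32}+\tfrac12+\tfrac{15}{32}\big)\xi .
\end{align*}
All three values exceed $5\xi/4$. This proves \eqref{eq:entropy} and the theorem.
\end{proof}

\end{document}
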